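# A Sharp Analysis of Bayesian Logistic Models: Minimax Regret and Worst-Case Online Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee proved that online Bayesian logistic regression loses at most twice as much as any fixed weight vector $w$, plus $\|w\|^2/2$, whatever the dimension and the number of examples. We give two sharp versions of this guarantee. First, against comparators of norm at most $B$ and loss at most $L$, where $L\gg B^2\ge1$, the minimax regret over all online algorithms is

$$B\sqrt{\frac{L}{4\log 2}}+\frac18\Big(\frac1{\log 2}-1\Big)B^2+O\Big(\frac{B^3}{\sqrt L}\Big).$$

A Gaussian prior attains this value for every logistic model, including conditional random fields with arbitrarily many labels. Second, we determine the worst-case loss of Bayesian logistic regression, given the comparator's norm and margins, up to an additive logarithmic term. This characterizes all dimension-free additive margin bounds, and shows that the best constant in Banerjee's inequality is $\sqrt e$. We also find the asymptotic worst-case loss of the best possible prior, and give a simple approximation of the posterior that keeps all these dimension-free bounds.

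## 1 Introduction

Logistic models are often trained on data that arrive one example at a time and have far more features than examples. A useful guarantee in this setting should hold for every sequence, and should depend on neither the dimension $d$ nor the length $T$. Banerjee [1, Theorem 5] proved such a guarantee for Bayesian logistic regression with a standard Gaussian prior. For every sequence $S$ of unit-norm examples and every weight vector $w$, the cumulative log-losses satisfy

$$L_{BLR}(S)\le 2L_w(S)+\frac{\|w\|^2}{2}.\tag{1.1}$$

Most work on Bayesian logistic regression concerns bounds that depend on the dimension. Kakade and Ng [10] obtained regret of order $d\log T$, and Kakade, Seeger and Foster [11] gave a log-determinant version. The dependence on the comparator norm, the constants, the tuning and the running time have since been improved [6, 7, 14, 20, 23]. These logarithmic bounds lose their force when $d$ is large compared with $T$.

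In the dimension-free setting, gradient methods satisfy inequalities similar to (1.1) [12]. They achieve regret of order $B\sqrt L+B^2$ against comparators with $\|w\|\le B$ and $L_w(S)\le L$ [21]. For the square loss, the sharp bound of this type is due to Cesa-Bianchi, Long and Warmuth [4]. For logistic models, to our knowledge, the literature identifies neither the sharp bound nor the true worst case of the Bayesian predictor.

Our first main result concerns the sharp bound. Throughout, logarithms are natural and

$$\kappa=\frac{1}{8\log2}\approx0.1803 .$$

We show that the Bayesian predictor with a suitable Gaussian prior has regret at most

$$B\sqrt{2\kappa L}+\Big(\kappa-\frac18\Big)B^2+O\Big(\frac{B^3}{\sqrt L}\Big),\tag{1.2}$$

and that no online algorithm improves either of the first two terms. For fixed $B$, the Bayesian predictor is therefore minimax up to an additive error that vanishes as $L\to\infty$. The upper bound holds with the same constants for multi-class and structured prediction.

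Our second main result concerns the worst case of Bayesian logistic regression itself. We compute it within $O(\log T)$ for any fixed prior variance, any comparator norm and any list of margins. This gives a necessary and sufficient condition for a margin bound such as (1.1) to hold. In particular, the 2 in (1.1) can be replaced by $\sqrt e$ and by nothing smaller, and the $1/2$ cannot be lowered at any price. We also show that, in high dimension, no prior has an asymptotically better worst case than the best Gaussian.

Section 2 introduces the models and our main tool, which rests on the Gaussian correlation inequality of Nakamura and Tsuji [16]. Sections 3 and 4 prove the two main results. Section 5 gives a direct proof of the correlation inequality we need and analyzes a practical approximation of the posterior. Section 6 concludes.

## 2 Background

### 2.1 Logistic Models

A logistic model has a finite label set $\mathcal Y$ and features $\Phi(x,y)\in\mathbb R^d$, and predicts $p(y|x,w)\propto\exp\langle w,\Phi(x,y)\rangle$. Conditional random fields are the case where $\mathcal Y$ is a set of label sequences. For $S=\{(x_t,y_t)\}_{t=1}^T$, put

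$$f_t(w)=-\log p(y_t|x_t,w),\qquad L_w(S)=\sum_t f_t(w).$$

We always assume

$$\|\Phi(x_t,y)-\Phi(x_t,y')\|\le1\qquad\text{for all }t,y,y'.\tag{2.3}$$

Logistic regression has $\mathcal Y=\{-1,+1\}$ and $\Phi(x,y)=yx/2$, so (2.3) says $\|x_t\|\le1$. In this case $f_t(w)=\ell(z_t)$, where $z_t=y_t\langle w,x_t\rangle$ is the *margin* and $\ell(z)=\log(1+e^{-z})$. Note that $|\ell'|\le1$ and $0\le\ell''\le1/4$.

### 2.2 Bayesian Prediction

The Bayesian predictor with prior $P$ averages $p(\cdot|x_t,w)$ over the current posterior. By the chain rule, its cumulative log-loss is

$$L_P(S)=-\log\int e^{-L_w(S)}\,dP(w).$$

We write $P_s=N(0,sI)$, so the left side of (1.1) is $L_{P_1}(S)$.

### 2.3 The Effective Loss

Let $\mathcal C$ be the class of smooth convex functions with bounded gradient and bounded Hessian. It contains every $f_t$. For $f\in\mathcal C$ and $\xi\sim N(0,sI)$, define $V_s(x)=-\log E\,e^{-f(x+\xi)}$ and

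$$J_s(u,\theta)=-\log E\,e^{-f(u+\xi)+\langle\theta,\xi\rangle}=V_s(u+s\theta)-\frac s2\|\theta\|^2.\tag{2.4}$$

The *effective loss* is

$$\mathcal E_sf(u)=\max_\theta J_s(u,\theta),\qquad \mathcal E_0f=f .$$

We abbreviate $\ell_s=\mathcal E_s\ell$. In physics this transform is called the effective action, and part (b) below is a finite-dimensional form of Wetterich's equation [22]. For $A\succeq0$, let $F_s(A)=\operatorname{tr}[A(I+sA)^{-1}]$.

**Lemma 1** *Let $f\in\mathcal C$ on $\mathbb R^d$ satisfy $\nabla^2f\preceq\beta I$. Let $s>0$ and $g=\mathcal E_sf$.*

*(a) The maximizing $\theta$ is unique, equals $\nabla g(u)$, and is characterized by $\theta=\nabla V_s(u+s\theta)$. The function $g$ is smooth in $(s,u)$, belongs to $\mathcal C$, and satisfies $\nabla^2g\preceq\beta I$.*

*(b) $\partial_sg=\frac12F_s(\nabla^2g)$, and $0\le\mathcal E_sf-\mathcal E_rf\le(s-r)d\beta/2$ for $0\le r\le s$.*

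*(c) If $\theta=\nabla g(u)$, then $J_s(v,\theta)\ge g(u)+\langle\theta,v-u\rangle$ for all $v$.*

*(d) $V_s(x)=\min_u\{g(u)+\|u-x\|^2/(2s)\}$, with minimizer $u=x-s\nabla V_s(x)$.*

*(e) $V_s(u)\le g(u)\le Ef(u+\xi)$.*

*(f) If $f(w)=\ell(\langle a,w\rangle+b)$, then $g(u)=\ell_{s\|a\|^2}(\langle a,u\rangle+b)$.*

*Proof.* Let $\mu$ have density proportional to $\exp(-f(w)-\|w-x\|^2/(2s))$. Differentiation gives

$$\nabla V_s(x)=E_\mu[\nabla f]=\frac{x-E_\mu[w]}s,\qquad\nabla^2V_s(x)=\frac Is-\frac{\operatorname{Cov}\mu}{s^2}.$$

A density $e^{-U}$ with $aI\preceq\nabla^2U\preceq bI$ has covariance between $I/b$ and $I/a$, by the Cramér–Rao and Brascamp–Lieb [3] inequalities. Hence

$$0\preceq\nabla^2V_s\preceq\frac{\beta}{1+s\beta}I .$$

So $J_s$ is convex in $u$ and strongly concave in $\theta$. Its maximizer solves $\theta=\nabla V_s(u+s\theta)$, is bounded, and is smooth by the implicit function theorem. The envelope theorem gives $\nabla g=\theta$. Differentiating again, with $A=\nabla^2V_s(u+s\theta)$, gives $\nabla^2g=A(I-sA)^{-1}$. This proves (a) and shows that $\operatorname{tr}A=F_s(\nabla^2g)$.

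Part (e) follows from the choice $\theta=0$ and from Jensen's inequality. It implies $g\to f$ as $s\to0$. The heat equation gives $\partial_sV_s=\frac12\operatorname{tr}\nabla^2V_s-\frac12\|\nabla V_s\|^2$, so

$$\partial_sg=\partial_sV_s+\|\theta\|^2-\tfrac12\|\theta\|^2=\tfrac12\operatorname{tr}A .$$

This proves (b). Part (c) is the tangent inequality for $J_s(\cdot,\theta)$ at $u$. For (d), put $\theta=(x-u)/s$ in (2.4), a choice that is optimal when $\theta=\nabla V_s(x)$. For (f), the maximizer is parallel to $a$ by (a), and (2.4) reduces to one dimension. ∎

**Lemma 2** *For $f,h\in\mathcal C$, we have $\mathcal E_s(f+h)\le\mathcal E_sf+\mathcal E_sh$.*

This is a reformulation of the Gaussian correlation inequality for centered log-concave functions. That inequality is due to Nakamura and Tsuji [16] and extends Royen's theorem [19]; a tilted version appears in [5]. We prove Lemma 2 directly in Section 5.1.

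Combining Lemma 2 with Lemma 1(d), for all $f_1,\dots,f_T\in\mathcal C$ and all $u$,

$$-\log E\,e^{-\sum_tf_t(\xi)}\le\sum_{t=1}^T\mathcal E_sf_t(u)+\frac{\|u\|^2}{2s}.\tag{2.5}$$

When the $f_t$ are the losses on $S$, the left side is $L_{P_s}(S)$. The proof of (1.1) in [1] starts from the same inequality with the larger quantity $Ef_t(u+\xi)$ in place of $\mathcal E_sf_t(u)$.

## 3 Minimax Performance of Logistic Models

In this section we treat arbitrary logistic models. We bound the cost of Bayesian averaging by the covariance of the features, and bound that covariance by the entropy of the label.

### 3.1 Covariance and Entropy

Let $H(p)$ denote Shannon entropy. The case $b=0$ of the next lemma follows from an inequality of Harremoës and Topsøe [9]. The quadratic correction is what produces the term $-B^2/8$ in (1.2).

**Lemma 3** *Let $\phi_1,\dots,\phi_k$ have pairwise distances at most 1, and let $C$ be their covariance matrix under a distribution $p$. Then for $0\le b\le4/5$,*

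$$\operatorname{tr}C-b\operatorname{tr}C^2\le2\kappa\Big(1-\frac b4\Big)H(p).$$

*Proof.* Let $\psi(v)=5v/4-v^2$. On $[0,1/4]$ this function is increasing and at least $v$. We first show by induction on $k$ that

$$\sum_{i<j}\psi(p_ip_j)\le2\kappa H(p).\tag{3.6}$$

We may assume all $p_i>0$. For $k=2$, put $x=p_1-p_2$, so that $4p_1p_2=1-x^2$. The power series of the binary entropy gives

$$H(p)=\sum_{j\ge1}\frac{1-x^{2j}}{2j(2j-1)}\ge(1-x^2)\Big(\log2+\big(\log2-\tfrac12\big)x^2\Big).$$

Since $\log2-\frac12\ge\frac14\log2$, the right side is at least $(4\log2)\,\psi(p_1p_2)$.

For $k\ge3$, merge the two smallest probabilities $a,a'$ into $m=a+a'\le2/3$. By the case $k=2$, the right side of (3.6) drops by

$$2\kappa\, m\,H(a/m,a'/m)\ge aa'/m .$$

The left side drops by

$$\psi(aa')+2aa'\sum_jp_j^2\le aa'\Big(\frac54+2(1-m)^2\Big),$$

where $j$ ranges over the other labels. The function $m(\frac54+2(1-m)^2)$ increases on $[0,2/3]$ to the value $53/54$. So the right side drops by at least as much as the left, and (3.6) follows.

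Now $C=\sum_{i<j}p_ip_j(\phi_i-\phi_j)(\phi_i-\phi_j)^\top$. The summands are positive semidefinite, of rank at most one, with traces $t_{ij}\le p_ip_j\le1/4$. Hence $\operatorname{tr}C^2\ge\sum t_{ij}^2$. Both $\operatorname{tr}C$ and $\frac54\operatorname{tr}C-\operatorname{tr}C^2$ are therefore at most $\sum\psi(t_{ij})\le2\kappa H(p)$. Add these two inequalities with weights $1-5b/4$ and $b$. ∎

### 3.2 A Relative Loss Bound

**Theorem 1** *Let $s>0$ and $c=1+\kappa s-\frac\kappa4s^2\max\{1-8s,0\}$. For every logistic model satisfying (2.3), every sequence $S$ and every $w$,*

$$L_{P_s}(S)\le c\,L_w(S)+\frac{c^2\|w\|^2}{2s}.$$

*Proof.* By (2.5) with $u=cw$, it suffices to prove $\mathcal E_sf(cw)\le cf(w)$ for the loss $f$ of one example. Write

$$f(w)=\log\sum_ye^{\langle w,\phi_y\rangle},\qquad\phi_y=\Phi(x_t,y)-\Phi(x_t,y_t).$$

Let $\theta$ be the gradient of $\mathcal E_sf$ at $cw$, and put $X_y=\phi_y-\theta$. By Lemma 1(a), $\theta$ is an average of values of $\nabla f$. It is therefore a convex combination of the $\phi_y$ with strictly positive weights. Consequently $\|X_y\|\le1$, and the function

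$$v\mapsto\log\sum_y\exp\big(\langle v,X_y\rangle+s\|X_y\|^2/2\big)$$

is coercive on the span of the $X_y$. Let $A$ be its minimum, attained at $v$, and define the distribution

$$p_y=\exp\big(\langle v,X_y\rangle+s\|X_y\|^2/2-A\big).$$

Stationarity gives $\sum_yp_yX_y=0$. Averaging $\log p_y$ then gives $A=H(p)+\frac s2\operatorname{tr}C$, where $C$ is the covariance of $\phi_y$ under $p$.

Let $M=\sum_yp_y\exp(\langle\xi,X_y\rangle-s\|X_y\|^2/2)$. Then $J_s(v,\theta)-\langle\theta,v\rangle=A-\log E[1/M]$, and Lemma 1(c) yields

$$\mathcal E_sf(cw)\le c\langle\theta,w\rangle+H(p)+\frac s2\operatorname{tr}C-\log E[1/M].\tag{3.7}$$

Put $\tau=\operatorname{tr}C^2\le1$ and $b=s\max\{1-8s,0\}\le1/32$. We claim that

$$\log E[1/M]\ge sb\tau/2.\tag{3.8}$$

Since $EM=1$, Jensen's inequality proves this for $s\ge1/8$. Suppose $s<1/8$, and let $X,X',X''$ be independent copies of $X_y$ under $p$. Gaussian integration gives

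$$EM^2=Ee^{s\langle X,X'\rangle},\qquad EM^3=Ee^{sY},\qquad Y=\langle X,X'\rangle+\langle X,X''\rangle+\langle X',X''\rangle .$$

All the moments $E\langle X,X'\rangle^j=\|EX^{\otimes j}\|^2$ are nonnegative, so $EM^2\ge1+s^2\tau/2$. Also $EY=0$, $EY^2=3\tau$ and $|Y|\le3$. Since $e^x\le1+x+(\frac12+s)x^2$ for $|x|\le3s$, we get $EM^3\le1+3s^2\tau(\frac12+s)$.

The inequality $(1-M)^4\ge0$ says that $1/M\ge4-6M+4M^2-M^3$. Therefore

$$E[1/M]\ge1+s^2\tau\big(\tfrac12-3s\big).$$

Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we obtain $\log E[1/M]\ge s^2\tau(\frac12-4s)$, which is (3.8).

Combining (3.7), (3.8) and Lemma 3,

$$\mathcal E_sf(cw)\le c\langle\theta,w\rangle+\big(1+\kappa s(1-b/4)\big)H(p)=c\Big(\sum_yp_y\langle w,\phi_y\rangle+H(p)\Big).$$

By the Gibbs variational inequality, the last expression is at most $cf(w)$. ∎

For the standard Gaussian prior of (1.1), Theorem 1 gives

$$L_{P_1}(S)\le1.181\,L_w(S)+0.697\,\|w\|^2,$$

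whatever the number of labels.

### 3.3 Optimality Among All Algorithms

An online algorithm $\mathcal A$ sees $x_t$, announces any distribution on $\mathcal Y$, and suffers the log-loss of $y_t$. Define

$$R(B,L)=\inf_{\mathcal A}\ \sup\{L_{\mathcal A}(S)-L_w(S):\ \|w\|\le B,\ L_w(S)\le L\}.$$

The supremum ranges over all logistic models satisfying (2.3), all dimensions and all sequence lengths. The algorithm may know $B$, $L$ and the model.

**Theorem 2** *For all $B,L>0$, we have $R(B,L)\le B\sqrt{2\kappa L+\kappa^2B^2}+\kappa B^2$. For $B\ge1$ and $L\ge200B^2$,*

$$R(B,L)=B\sqrt{2\kappa L}+\Big(\kappa-\frac18\Big)B^2+O\Big(\frac{B^3}{\sqrt L}\Big),$$

*with an absolute implied constant. Both upper bounds are attained by Gaussian priors. The lower bound already holds for logistic regression with unit-norm inputs.*

*Proof.* By Theorem 1, the regret of $P_s$ is at most $(c-1)L+c^2B^2/(2s)$. The first claim follows from $c\le1+\kappa s$ and the choice $s=B/\sqrt{2\kappa L+\kappa^2B^2}$.

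For the second claim, take $s=B/\sqrt{2\kappa L}<1/8$. The regret is at most

$$\kappa sL-\frac{\kappa s^2L}4+\frac{B^2}{2s}+\kappa B^2+O(s^3L+sB^2),$$

which is the stated expression.

For the lower bound, let $\rho$ be the larger root of $\rho^2\log2-B\rho/2+B^2/8=L$, so that

$$\rho=\sqrt{8\kappa L}+2\kappa B+O(B^2/\sqrt L).$$

Present $T=\lfloor\rho^2\rfloor$ orthonormal inputs, each with a label to which the algorithm gave probability at most $1/2$. The algorithm loses at least $T\log2$.

The vector $w=(B/\sqrt T)\sum_ty_tx_t$ has norm $B$. Since $\ell(z)\le\log2-z/2+z^2/8$,

$$L_w(S)=T\ell(B/\sqrt T)\le\rho^2\ell(B/\rho)\le L .$$

The same bound on $\ell$ shows that the regret is at least $B\sqrt T/2-B^2/8$. Substituting $\sqrt T\ge\rho-1/\rho$ finishes the proof. ∎

The closest earlier bound is that of Srebro, Sridharan and Tewari [21] for smooth losses. For logistic regression its leading term is $B\sqrt{L/2}\approx0.707B\sqrt L$. Theorem 2 shows that the optimal coefficient is $\sqrt{2\kappa}\approx0.601$ and identifies the next term.

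As in [14], averaging over the hyperparameter removes the need to know $B$ and $L$. Take the prior $\int_0^\infty P_{1/\tau}(1+\tau)^{-2}d\tau$. By Lemma 1(b), replacing $s$ by $1/\tau$ increases the right side of (2.5) by at most 1 when $1/s\le\tau\le1/s+2/\|u\|^2$. This interval has mass at least $(1+1/s)^{-2}(1+\|u\|^2/2)^{-1}$. So this single prior attains (1.2) up to an additive $O(\log L)$, simultaneously for all $B\ge1$ and $L\ge200B^2$.

## 4 Worst-Case Loss of Bayesian Logistic Regression

We now restrict attention to logistic regression and ask how large the Bayesian loss can be. In this section $J_r$ refers to (2.4) with $f=\ell$.

### 4.1 Gaussian Priors

We begin with a refinement of (2.5).

**Lemma 4** *Let $x_t'$ be the projection of $x_t$ on a subspace $U$, and let $\alpha_t=\|x_t-x_t'\|^2$. For every $w$,*

$$L_{P_s}(S)\le\sum_t\ell_{s\alpha_t}(y_t\langle w,x_t\rangle)+\frac{\|w\|^2}{2s}+\frac12\log\det\Big(I+\frac s4\sum_tx_t'x_t'^\top\Big).$$

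*Proof.* Write $w=w'+w''$ with $w'\in U$ and $w''\in U^\perp$. Condition on the component $v\in U$ of the random weight vector, and apply (2.5) in $U^\perp$ at $u=w''$. By Lemma 1(f),

$$e^{-L_{P_s}(S)}\ge e^{-\|w''\|^2/(2s)}E_ve^{-G(v)},\qquad G(v)=\sum_t\ell_{s\alpha_t}(y_t\langle v+w'',x_t\rangle).$$

The Hessian of $G(v)+\|v\|^2/(2s)$ is at most $I/s+\frac14\sum_tx_t'x_t'^\top$. Bound this function by the corresponding quadratic around $w'$ and integrate over $U$. The linear term of the quadratic can only increase the integral, and dropping it gives the claim. ∎

The choice $U=\mathbb R^d$ recovers the log-determinant bound of [11], and $U=\{0\}$ recovers (2.5).

For $B>0$ and $z\in[-B,B]^T$, let $W_s(z,B)$ be the supremum of $L_{P_s}(S)$ over all sequences of unit-norm examples, in any dimension, on which some $w$ of norm $B$ has margins $z_1,\dots,z_T$.

**Theorem 3** *Let $\alpha_t=1-z_t^2/B^2$ and*

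$$\Psi=\min_{\gamma\in\mathbb R}\Big\{\frac{\gamma^2B^2}{2s}+\sum_{t=1}^T\ell_{s\alpha_t}(\gamma z_t)\Big\}.$$

*Then*

$$\Psi-\frac{5s}8\ \le\ W_s(z,B)\ \le\ \Psi+\frac12\log\Big(1+\frac{sT}4\Big).$$

*Proof.* The upper bound is Lemma 4 with $U=\operatorname{span}(w)$ and comparator $\gamma w$.

For the lower bound, let $\gamma_*$ be the minimizer and put $\theta_t=\ell'_{s\alpha_t}(\gamma_*z_t)$. Stationarity gives $\sum_t\theta_tz_t=-\gamma_*B^2/s$. Define $b\in\mathbb R^T$ by $b_t=\sqrt{\alpha_t}\,\theta_t$. Choose a unit vector $q$ with $b\in\mathbb Rq$, and let $\Pi=I-qq^\top$. With $e_t$ the standard basis of $\mathbb R^T$, take $y_t=1$ and

$$x_t=\big(z_t/B,\ \sqrt{\alpha_t}\,\Pi e_t,\ \sqrt{\alpha_t}\,q_te_t\big)\in\mathbb R\times\mathbb R^T\times\mathbb R^T .$$

These are unit vectors, and $w=(B,0,0)$ has margins $z_t$.

Write a draw from $P_s$ as $(B\gamma,\xi,\eta)$, so that $\gamma\sim N(0,s/B^2)$. Its margins are

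$$\gamma z_t+\sqrt{\alpha_t}(\Pi\xi)_t+\sqrt{\alpha_t}\,q_t\eta_t .$$

We integrate its likelihood over $\eta$, $\xi$ and $\gamma$ in turn.

Since $\ell(a+\delta)\ge\ell(a)+\ell'(a)\delta$ and $|\ell'|\le1$, integrating over $\eta$ contributes a factor of at most $\exp(\frac s2\sum_t\alpha_tq_t^2)\le e^{s/2}$. Because $\langle b,\Pi\xi\rangle=0$, the remaining integrand is $e^{-G(\Pi\xi)}$, where

$$G(v)=\sum_t\ell(\gamma z_t+\sqrt{\alpha_t}\,v_t)-\langle b,v\rangle .$$

Next, $\xi=\Pi\xi+\zeta q$ with $\zeta\sim N(0,s)$ independent of $\Pi\xi$. Since $\nabla^2G\preceq I/4$, Jensen's inequality gives $E_\zeta e^{-G(\xi)}\ge e^{-G(\Pi\xi)-s/8}$. The coordinates of $\xi$ are independent, so

$$E_\xi e^{-G(\Pi\xi)}\le e^{s/8}E_\xi e^{-G(\xi)}=e^{s/8}\exp\Big(-\sum_tJ_{s\alpha_t}(\gamma z_t,\theta_t)\Big).$$

Finally, by Lemma 1(c), or by convexity of $\ell$ when $\alpha_t=0$,

$$\sum_tJ_{s\alpha_t}(\gamma z_t,\theta_t)\ge\sum_t\ell_{s\alpha_t}(\gamma_*z_t)-\frac{\gamma_*B^2}s(\gamma-\gamma_*).$$

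Since $E_\gamma\exp(\gamma_*B^2(\gamma-\gamma_*)/s)=\exp(-\gamma_*^2B^2/(2s))$, we conclude that $e^{-L_{P_s}(S)}\le e^{5s/8-\Psi}$. ∎

### 4.2 All Dimension-Free Margin Bounds

Inequality (1.1) is an instance of

$$L_{P_s}(S)\le\sum_{t=1}^Tg(y_t\langle w,x_t\rangle)+\lambda\|w\|^2\qquad\text{for all }d,\ S\text{ and }w.\tag{4.9}$$

We can now say exactly which such bounds are true. Below, an $o(T)$ term is a function of $T$ alone.

**Theorem 4** *Let $s>0$, let $\lambda\in\mathbb R$, and let $g:\mathbb R\to\mathbb R$ be arbitrary. The following are equivalent.*

*(i) Inequality (4.9) holds whenever all $\|x_t\|\le1$.*

*(ii) Inequality (4.9) holds up to an additive $o(T)$ whenever all $\|x_t\|=1$.*

*(iii) There is a real $\gamma$ with $\gamma^2\le2s\lambda$ and $\ell_s(\gamma z)\le g(z)$ for all $z$.*

*Proof.* If (iii) holds, then (2.5) with $u=\gamma w$ and Lemma 1(b),(f) give (i). Clearly (i) implies (ii).

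Assume (ii). Fix reals $z_1,\dots,z_m$, where $m\ge1$, and put

$$h_0(\gamma)=\frac{\gamma^2}{2s}-\lambda,\qquad h_j(\gamma)=\ell_s(\gamma z_j)-g(z_j).$$

Fix positive integers $n_0,\dots,n_m$. For large $N$, apply Theorem 3 with $B^2=Nn_0$ and $Nn_j$ copies of $z_j$. Here $1-\alpha_t=O(1/N)$. By Lemma 1(b), replacing every $\ell_{s\alpha_t}$ by $\ell_s$ therefore changes $\Psi$ by $O(1)$. Dividing by $N$ and letting $N\to\infty$ gives

$$\min_\gamma\sum_{j=0}^mn_jh_j(\gamma)\le0.\tag{4.10}$$

Suppose (iii) fails. The set $\{h_0\le0\}$ is compact, so we can choose $z_1,\dots,z_m$ with $\max_jh_j>0$ everywhere. This maximum is continuous and coercive, so it is at least some $\delta>0$.

For finitely many finite convex functions, either they are all negative at a common point, or some convex combination of them is everywhere nonnegative [18, Theorem 21.1]. Applied to the functions $h_j-\delta$, this gives weights $\mu_j\ge0$ with $\sum_j\mu_jh_j\ge\delta$. Each $h_j$ is bounded below, so we can increase the weights slightly to positive rationals and keep the sum at least $\delta/2$. This contradicts (4.10). ∎

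**Corollary 1** *For all $S$ and $w$,*

$$L_{P_s}(S)\le e^{s/2}L_w(S)+\frac{\|w\|^2}{2s}.$$

*Conversely, suppose $L_{P_s}(S)\le cL_w(S)+\lambda\|w\|^2+o(T)$ for all unit-norm sequences and all $w$. Then $\lambda\ge1/(2s)$, and if $\lambda=1/(2s)$ then $c\ge e^{s/2}$.*

*Proof.* Lemma 1(e) and the moment generating function argument of [1] give $\ell_s(z)\le\log(1+e^{s/2}e^{-z})$. This is at most $e^{s/2}\ell(z)$, which proves the first claim.

The other half of Lemma 1(e) gives

$$\ell_s(z)\ge-\log\Big(1-E\frac1{1+e^{z+\xi}}\Big)\ge E\frac1{1+e^{z+\xi}}.\tag{4.11}$$

By monotone convergence, $e^z$ times the right side tends to $e^{s/2}$ as $z\to\infty$. Hence $\ell_s(z)/\ell(z)\to e^{s/2}$.

Apply Theorem 4 with $g=c\ell$. Since $\ell(\gamma z)\le\ell_s(\gamma z)\le c\ell(z)$, letting $z\to\infty$ forces $\gamma\ge1$. Thus $\lambda\ge1/(2s)$. Equality forces $\gamma=1$, and then $c\ge e^{s/2}$. ∎

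At $s=1$, the sharp form of (1.1) is therefore

$$L_{BLR}(S)\le\sqrt e\,L_w(S)+\frac{\|w\|^2}2 .$$

### 4.3 Arbitrary Priors

We next ask whether a non-Gaussian prior can do better. Fix $z\in\mathbb R^m$ and $B>0$, and put

$$K=\max_j\frac{z_j^2}{B^2},\qquad\Lambda=\inf_{s>0,\ \gamma\in\mathbb R}\Big\{\frac{\gamma^2B^2}{2s}+\sum_{j=1}^m\ell_s(\gamma z_j)\Big\}.$$

Let $\mathcal S_n$ consist of the sequences of $T=nm$ unit-norm examples in $\mathbb R^d$ on which some $w$ with $\|w\|^2=nB^2$ has, as its margins, $n$ copies of each $z_j$.

**Theorem 5** *If $n>\max\{1,K\}$ and $d\ge(T+2)^2$, then*

$$(n-1-K)\Lambda-m\log(e\sqrt n)-\frac12\ \le\ \inf_P\sup_{S\in\mathcal S_n}L_P(S)\ \le\ n\Lambda ,$$

*where $P$ ranges over all priors on $\mathbb R^d$. The upper bound already holds for the infimum over the priors $P_s$.*

*Proof.* The upper bound is (2.5) with $u=\gamma w$. For the lower bound, we first construct one sequence that is hard for all $P_s$ at once.

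Take a unit vector $e_0$ and $m$ subspaces of dimension $n-1$, all mutually orthogonal. In the $j$th subspace, let $v_{j1},\dots,v_{jn}$ be the unit vertices of a regular simplex centered at the origin. Let $S$ have all labels $+1$ and inputs

$$x_{ji}=\frac{z_j}{B\sqrt n}\,e_0+\sqrt{\alpha_j}\,v_{ji},\qquad\alpha_j=1-\frac{z_j^2}{nB^2}.$$

Then $S\in\mathcal S_n$, with $w=B\sqrt n\,e_0$. Its inputs lie in a subspace of dimension $k=1+m(n-1)\le T$.

Under $P_s$ the margins are $\gamma z_j+\xi_{ji}$, where $\gamma\sim N(0,s/(nB^2))$. The variable $\gamma$ and the $m$ groups $(\xi_{ji})_i$ are independent. Fix $j$ and drop it from the notation. The $\xi_i$ sum to zero and have covariance $r(I-\mathbf 1\mathbf 1^\top/n)$, where $r=s\alpha_jn/(n-1)$. With $\varphi_r$ the $N(0,r)$ density, $(\xi_1,\dots,\xi_{n-1})$ therefore has density

$$\sqrt n\,e^{-\xi_n^2/(2r)}\prod_{i<n}\varphi_r(\xi_i).$$

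Given $a\in\mathbb R$, put $\theta=\ell_r'(a)$ and $h(x)=e^{-\ell(a+x)+\theta x}$. Then $\int h\varphi_r=e^{-\ell_r(a)}$, and optimality of $\theta$ gives $\int xh\varphi_r=0$. An integrable log-concave function on $\mathbb R$ with barycenter zero is everywhere at most $e$ times its value at zero [8]. Hence $h(x)e^{-x^2/(2r)}\le e\,h(0)\le e$. Since $\sum_i\xi_i=0$,

$$E\prod_{i=1}^ne^{-\ell(a+\xi_i)}=E\prod_{i=1}^nh(\xi_i)\le e\sqrt n\,e^{-(n-1)\ell_r(a)} .$$

Put $\alpha=1-K/n$, so that $r\ge\alpha s$ in every group. Multiply over the groups and integrate over $\gamma$, using Lemma 1(b),(d). For every $s>0$ this gives

$$L_{P_s}(S)+m\log(e\sqrt n)\ge\min_\gamma\Big\{\frac{nB^2\gamma^2}{2s}+(n-1)\sum_j\ell_{\alpha s}(\gamma z_j)\Big\}\ge(n-1)\alpha\Lambda .$$

The last quantity is at least $(n-1-K)\Lambda$.

Now let $P$ be arbitrary. The uniform distribution on the sphere of radius $\rho$ in $\mathbb R^d$ has $k$-dimensional marginal density

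$$\frac{\Gamma(d/2)}{\Gamma((d-k)/2)\,(\pi\rho^2)^{k/2}}\Big(1-\frac{\|v\|^2}{\rho^2}\Big)_+^{(d-k-2)/2}.$$

The ratio of Gamma functions is at most $(d/2)^{k/2}$. Using $1-x\le e^{-x}$, this density is at most the $N(0,sI_k)$ density with $s=\rho^2/(d-k-2)$, multiplied by

$$\Big(\frac d{d-k-2}\Big)^{k/2}\le\Big(1+\frac1{k+1}\Big)^{k/2}\le\sqrt e .$$

Applying a uniformly random rotation $O$ to the inputs amounts to replacing $P$ by a mixture of uniform distributions on spheres. Treating radius zero as the limit $s\to0$, we obtain

$$E_O\,e^{-L_P(OS)}\le\sqrt e\,\sup_{s>0}e^{-L_{P_s}(S)} .$$

Some rotated sequence $OS\in\mathcal S_n$ therefore has the claimed loss. ∎

So the best prior has worst-case loss $n\Lambda+O(\log n)$. One consequence is that the exponential trade-off in Corollary 1 is a property of Bayesian prediction, whatever the prior. For $c>1$, that corollary gives a Gaussian prior with constants $c$ and $\lambda=1/(4\log c)$.

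**Corollary 2** *Suppose a family of priors, one for each dimension, satisfies $L_P(S)\le cL_w(S)+\lambda\|w\|^2+o(T)$ for all unit-norm sequences and all $w$. Then $\lambda\ge(1-o(1))/(4\log c)$ as $c\to\infty$.*

*Proof.* Use Theorem 5 with $m=1$, $z=2\log c$ and $B^2=z^2/c$. Letting $n\to\infty$ gives

$$\Lambda\le c\ell(z)+\lambda B^2\le\frac{1+\lambda z^2}c .$$

Let $Q$ be the standard normal upper tail. By (4.11), $\ell_s(\gamma z)\ge Q(\rho)/2$, where $\rho=\gamma z/\sqrt s$. Hence

$$1+\lambda z^2\ge\inf_\rho\Big\{\frac{\rho^2}2+\frac{cQ(\rho)}2\Big\}.$$

Fix $\varepsilon\in(0,1)$. If $\rho\ge\sqrt{2(1-\varepsilon)\log c}$, the first term is at least $(1-\varepsilon)\log c$. Otherwise the second term is at least $c^{\varepsilon-o(1)}$. The infimum is thus at least $(1-o(1))\log c$. ∎

## 5 Discussion

Section 5.1 supplies the proof of Lemma 2. Section 5.2 takes up a question raised in the conclusion of [1]: whether a practical approximation of the posterior can keep the guarantee (1.1).

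### 5.1 The Heat Flow Viewpoint

By Lemma 1(b), the effective loss solves a parabolic equation in the prior variance, and Lemma 2 is a comparison principle for that equation. Maximum principles are an established route to Gaussian inequalities [2]. The matrix inequality below is a differential form of the determinant inequality used in [15, 16].

*Proof of Lemma 2.* Since $F_s(A)=(d-\operatorname{tr}(I+sA)^{-1})/s$, the function $F_s$ is monotone in the semidefinite order. It is also subadditive on positive semidefinite matrices, because

$$\operatorname{tr}[A(I+sA+sA')^{-1}]\le\operatorname{tr}[A(I+sA)^{-1}],$$

and likewise with $A$ and $A'$ exchanged.

Let $D(s,u)=\mathcal E_s(f+h)(u)-\mathcal E_sf(u)-\mathcal E_sh(u)$. By Lemma 1(b), $D$ is bounded and continuous on $[0,\bar s]\times\mathbb R^d$ for each $\bar s$, and $D(0,\cdot)=0$.

Suppose $D$ is positive somewhere on this set. For small $\varepsilon>0$, the function

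$$D(s,u)-\varepsilon\|u\|^2-\varepsilon(d+1)s$$

then attains a positive maximum, necessarily at a point with $s>0$. At that point $\partial_sD\ge\varepsilon(d+1)$ and

$$\nabla^2\mathcal E_s(f+h)\preceq\nabla^2\mathcal E_sf+\nabla^2\mathcal E_sh+2\varepsilon I .$$

Lemma 1(b) and the two properties of $F_s$ give $\partial_sD\le\frac12F_s(2\varepsilon I)\le\varepsilon d$, a contradiction. ∎

### 5.2 A Practical Approximation of the Posterior

Consider Opper's moment-matching scheme [17] with the covariance held fixed. Start from $m_1=0$. In round $t$, predict by averaging $p(\cdot|x_t,w)$ over $N(m_t,sI)$. Then let $m_{t+1}$ be the mean of the posterior obtained from this Gaussian and the example $(x_t,y_t)$.

For logistic regression, $m_{t+1}-m_t$ is parallel to $x_t$. A round then costs $O(d)$ operations and two one-dimensional Gaussian integrals.

**Theorem 6** *For every $u$, the cumulative loss of this predictor is at most*

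$$\sum_t\mathcal E_sf_t(u)+\frac{\|u\|^2}{2s}.$$

*Proof.* Let $V_s$ be formed from $f_t$. The loss in round $t$ is $V_s(m_t)$, and $m_{t+1}=m_t-s\nabla V_s(m_t)$. By Lemma 1(d), these are the minimum and the minimizer of $\mathcal E_sf_t(u)+\|u-m_t\|^2/(2s)$. This function is $1/s$-strongly convex, so

$$V_s(m_t)\le\mathcal E_sf_t(u)+\frac{\|u-m_t\|^2-\|u-m_{t+1}\|^2}{2s}.$$

Summing over $t$, as in the usual analysis of implicit updates [13], proves the claim. ∎

The approximation therefore satisfies Theorem 1 and attains the regret of Theorem 2. By Theorem 4, it also satisfies *every* bound of the form (4.9) that the exact posterior satisfies. This answers the question of [1] in the affirmative.

## 6 Conclusion

We have determined the first two terms of the dimension-free minimax regret of logistic models, and shown that a Gaussian prior attains both for any number of labels. For logistic regression, one scalar function $\ell_s$ describes the worst-case Bayesian loss. It determines all bounds of the form (4.9), the best constants in Banerjee's inequality, and the asymptotic worst case of the best prior.

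Two questions remain. Our lower bounds use a dimension that grows with $T$, and we do not know the exact worst case of the Bayesian predictor when $d$ is a small fixed fraction of $T$. The characterization in Section 4 is also proved only for two labels, and it would be useful to extend it to conditional random fields.
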